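\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,bm,natbib,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pconv}{\overset{p}{\to}}
\newcommand{\op}{o_{\mathrm p}}
\newcommand{\Op}{O_{\mathrm p}}
\DeclareMathOperator{\Var}{Var}
\def\cA{\mathcal{A}}\def\cD{\mathcal{D}}\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}\def\cJ{\mathcal{J}}\def\cN{\mathcal{N}}\def\cP{\mathcal{P}}
\def\ba{\bm{a}}\def\bb{\bm{b}}\def\bu{\bm{u}}\def\bv{\bm{v}}\def\bw{\bm{w}}
\def\bx{\bm{x}}\def\by{\bm{y}}\def\bG{\bm{G}}\def\bI{\bm{I}}\def\bS{\bm{S}}\def\bX{\bm{X}}
\def\bbeta{\bm{\beta}}\def\bxi{\bm{\xi}}\def\bphi{\bm{\phi}}\def\bzeta{\bm{\zeta}}
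\allowdisplaybreaks

\begin{document}

\title[Single-Index Models without Coherency]{High-Dimensional Gaussian Single-Index Models without Coherency:\\ A Sharp Efficiency Bound for Marginal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study tests for one coefficient of a single-index model when only the conditional mean of the response is specified. The covariates are standard Gaussian and $p/n\to\kappa\in(0,\infty)$. Current marginal inference for this model assumes coherency: the whole law of the response depends on the covariates through the index. We determine how much power remains without this assumption. Take a smooth working model whose responses are counts or contain a Gaussian noise component, and exclude countably many values of $\kappa$. We find the exact asymptotic bound on the worst-case local power, at that model, of one-sided tests that are valid under the mean restriction alone. It is Chamberlain's bound with the index replaced by its Bayes-optimal predictor. The bound is approached by randomized cross-fitted tests that are tuned to the working model, but keep their level in finite samples for every link and noise law obeying a given fourth-moment bound. For log-linear Poisson regression, dropping coherency is free in fixed dimension. We show that its cost here is strictly positive, and that for $\kappa>1$ it is unbounded as the signal grows.
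\end{abstract}

\maketitle

\section{Introduction}

Let $(\bX_i,y_i)$, $i=1,\dots,n$, be i.i.d.\ with $\bX_i\sim\cN_p(\bm0,\bI_p)$ and
\begin{equation}\label{eq:model}
\E[y_i\mid\bX_i]=g(\bbeta^\top\bX_i),\qquad\|\bbeta\|=1,
\end{equation}
where the link $g$ and the vector $\bbeta$ are unknown. The task is to test $\beta_p=0$ when
\begin{equation}\label{eq:regime}
n,p\to\infty\quad\text{and}\quad p/n\to\kappa\in(0,\infty).
\end{equation}
Any known covariance matrix reduces to this case: standardize the residual of the last covariate on the others, and whiten the others.

\citet{sawaya} estimate $g$, minimize the surrogate loss built from the estimate, and obtain a Wald test for each coefficient. Their model is \eqref{eq:model}, but their inference theorems use a further condition, which they call \textit{coherency} (their Assumption 2):
\begin{equation}\label{eq:coherent}
y_i=F(\bbeta^\top\bX_i,U_i),\qquad U_i\text{ independent of }\bX_i.
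\end{equation}
It is automatic for binary responses. It rules out common instances of \eqref{eq:model} such as:
\begin{itemize}
\item \textit{Heteroscedastic regression}: $y_i=g(\bbeta^\top\bX_i)+\sigma(\bX_i)\varepsilon_i$, where $\sigma(\cdot)$ is not a function of the index.
\item \textit{Count regression}: $y_i$ has mean $\exp(\bbeta^\top\bX_i)$, and its dispersion varies with a covariate that does not affect the mean.
\end{itemize}
For fixed $p$ these cause little trouble. Quasi-likelihood estimators remain consistent \citep{gmt}, and the best attainable variance is given by \citet{chamberlain}. This suggests three questions for the regime \eqref{eq:regime}.
\textit{
\begin{enumerate}
\item Can coherency be dropped for the Wald test based on the surrogate loss?
\item How much power can any test have if it must be valid under \eqref{eq:model} alone?
\item Is there a valid test with that power?
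\end{enumerate}}

We measure power at a coherent \textit{working model} and ask for validity beyond it. The power results require the working model to satisfy Assumption \ref{asmp:f} and $\kappa$ to avoid a countable set. Our answers are the following.
\begin{itemize}
\item[-] \textit{Efficiency bound}: No valid test has more information about $\beta_p$, in the worst case over the other coefficients, than the quantity $\cJ$ in \eqref{eq:IJ} evaluated at the Bayes-optimal overlap. This holds even if $g$ is known and the noise law is known up to a factor $1+o(1)$ (Theorem \ref{thm:lower}).
\item[-] \textit{Attainment}: We construct tests that come arbitrarily close to the bound. Their level holds in finite samples for all links and noise laws under a fourth-moment bound (Theorems \ref{thm:level} and \ref{thm:upper}).
\item[-] \textit{Cost of dropping coherency}: In log-linear Poisson regression the bound is strictly below the information available under coherency, and for $\kappa>1$ the ratio is unbounded in the signal strength. For $\kappa>1$, the ridge Wald test with the true link can have type I error tending to one (Propositions \ref{prop:cost} and \ref{prop:fail}).
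\end{itemize}

Two technical steps are new. The first is a completeness argument, which shows that a valid score must be affine in $y_i$ given the \emph{out-of-sample} predictor of the index. The second is a way to make cross-fitting exactly valid, whatever the pilot estimator, by randomly deleting a vanishing fraction of the sample.

\subsection{Efficiency Bounds in High Dimensions}\label{sec:scalar}
Let $f(y\mid z)$ be the working density of the response given the index. Write $g(z)$ for its mean and $S(y,z)=\partial_z\log f(y\mid z)$ for its score. For $q\in[0,1]$, consider the scalar model
\begin{equation}\label{eq:scalar}
Z=\sqrt q\,W+\sqrt{1-q}\,W',\qquad y\mid(W,W')\sim f(\cdot\mid Z),
\end{equation}
where $W,W'$ are independent $\cN(0,1)$ variables. Here $W$ stands for a predictor of the index with squared correlation $q$. Define
\begin{equation}\label{eq:IJ}
\cI(q)=\E\big[\E[S(y,Z)\mid y,W]^2\big],\qquad
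\cJ(q)=\E\left[\frac{\E[g'(Z)\mid W]^2}{\Var(y\mid W)}\right].
\end{equation}
Then $\cI(1)$ is the Fisher information, and $\cJ(1)=\E[g'(Z)^2/\Var(y\mid Z)]$ is Chamberlain's information. The two agree when $f$ is a natural exponential family in $y$. We show that under \eqref{eq:regime} their roles pass to $\cI(q_\kappa)$ and $\cJ(q_\kappa)$, where $q_\kappa<1$ is the limiting squared correlation of the Bayes estimator of $\bbeta$. Unlike Chamberlain's information, $\cJ(q_\kappa)$ involves the whole density $f$, through $q_\kappa$.

\subsection{Related Works}
Marginal inference for nonlinear links under \eqref{eq:regime} was developed by \citet{sur}, \citet{zhao}, \citet{bellec} and \citet{sawaya}, in each case under \eqref{eq:coherent}. \citet{bean} and \citet{taheri} bound efficiency within classes of convex M-estimators. \citet{barbier} determine the Bayes-optimal error for the whole vector when $f$ is known, and we use their theorem. \citet{lu} finds the minimax rate for a linear functional in the linear model with $p>n$, independent noise and unknown covariance.

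For a linear link, inference with many covariates and heteroscedastic noise is treated by \citet{cattaneo} and \citet{kline}. \citet{weidner} show that many fixed effects bias the Poisson quasi-likelihood estimator, a phenomenon related to Proposition \ref{prop:fail}.

With a known covariate distribution, coherency makes $\beta_p=0$ a hypothesis of conditional independence. The conditional randomization test of \citet{candes} then applies, and \citet{katsevich} and \citet{wang} analyze its power. Our null hypothesis is conditional \emph{mean} independence, which \citet{zhang} and \citet{lundborg} handle by sample splitting. We know of no earlier sharp efficiency bound for \eqref{eq:model} under \eqref{eq:regime}.

Our test uses cross-fitting \citep{chernozhukov} and the product weights of testing by betting \citep{waudby}. Its sequential change of measure resembles annealed importance sampling \citep{neal}. \citet{wasserman} obtain finite-sample validity by averaging likelihood ratios over folds. The deletion step lets us multiply the weights instead, so that the information in the folds adds up.

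\subsection{Notation}
Write $\bX_i=(\bx_i,\xi_i)$, where $\xi_i$ is the tested covariate, and let $\bX$ be the $n\times p$ design matrix. Put $[n]=\{1,\dots,n\}$. The standard normal density, distribution function and upper $\alpha$-quantile are $\varphi$, $\Phi$ and $z_\alpha$. We use $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm in the model \eqref{eq:scalar}. Tests may be randomized, and $\alpha\in(0,1)$ is fixed.

\subsection{Organization}
Section \ref{sec:method} defines the test and Section \ref{sec:main} states the main results. Section \ref{sec:poisson} treats Poisson regression. Section \ref{sec:outline} explains the proofs, Section \ref{sec:pilot} covers general pilot estimators, and Section \ref{sec:discussion} lists open problems. Full proofs are in the appendices.

\section{Statistical Testing Procedure}\label{sec:method}

For $B>0$, let $\cP_n(B)$ be the set of all laws of $(\bX_1,y_1)$ such that
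\[
\bX_1\sim\cN_p(\bm0,\bI_p),\qquad\E[y_1^4]\le B,\qquad\E[y_1\mid\bX_1]=\E[y_1\mid\bx_1].
\]
It contains every instance of \eqref{eq:model} with $\beta_p=0$ that meets the moment bound. We test $\cP_n(B)$ in three steps:
\begin{enumerate}
\item[(i)] Form a cross-fitted statistic from a score that is affine in the response.
\item[(ii)] For each $t$, pass through the folds, collect a weight, and delete a few observations.
\item[(iii)] Integrate the results over $t$.
\end{enumerate}

\subsection{Cross-Fitted Score}
Fix $K\ge2$. Split $[n]$ into folds $I_1,\dots,I_K$ whose sizes differ by at most one, and fix training sets $J_k\subset[n]\setminus I_k$. A \textit{pilot} is any measurable rule $\hat\bu(J)\in\R^{p-1}$ computed from $(\bx_i,y_i)_{i\in J}$. Fix a nonzero function
\begin{equation}\label{eq:r}
r(y,w)=A_1(w)y+A_0(w),\qquad A_0,A_1\text{ bounded and Lipschitz}.
\end{equation}
Let $\bar y_i$ be $y_i$ clipped to $[-n^{1/5},n^{1/5}]$, and let $\bar\xi_i$ be $\xi_i$ clipped to $[-\log n,\log n]$. For a set $R\subset[n]$ of retained observations, put
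\[
\Delta_i(\bu)=\frac{\bar\xi_i\,r(\bar y_i,\bx_i^\top\bu)}{\sqrt n},\qquad
T(R)=\sum_{k=1}^K\sum_{i\in R\cap I_k}\Delta_i\big(\hat\bu(R\cap J_k)\big).
\]
The usual cross-fitted statistic is $T=T([n])$. Without coherency, $y_i$ carries information about $\xi_i$ into the pilots of the other folds. Hence $T$ need not be standard normal under the null. The next two steps deal with this dependence.

\subsection{Weighting and Deletion}
Define
\[
\epsilon_n^2=\frac{(\|A_1\|_\infty n^{1/5}+\|A_0\|_\infty)\log n}{\sqrt n},\qquad
\eta_n=\frac{B\|A_1\|_\infty\log n}{n^{11/10}}.
\]
Then $|\Delta_i|\le\epsilon_n^2$, and $\epsilon_n\to0$, $n\epsilon_n\to\infty$, $n\eta_n\to0$. If $n<K$ or $\epsilon_n>1/2$, the test accepts. Otherwise draw independent uniform variables $V_1,\dots,V_n$ on $[0,1]$. Given $|t|\le1/\epsilon_n$, start from $R=[n]$ and do the following for $k=1,\dots,K$:
\begin{enumerate}
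\item[(a)] Compute $\bu_k=\hat\bu(R\cap J_k)$ from the current $R$.
\item[(b)] Delete from $R$ each $i\in I_k$ with $V_i>(1-\epsilon_n)/\{1+t\Delta_i(\bu_k)\}$.
\end{enumerate}
Call the final set $R_t$, and define the weight
\begin{equation}\label{eq:M}
M_t=\Big(1+\frac{|t|\eta_n}{\epsilon_n}\Big)^{-(n-|R_t|)}\prod_{k=1}^K\prod_{i\in I_k}\{1+t\Delta_i(\bu_k)\}.
\end{equation}
The first factor compensates for clipping the responses. For $t=0$, each observation is deleted independently with probability $\epsilon_n$.

\subsection{Rejection Rule}
The test rejects with probability $\hat\psi_n=\min\{1,E_n\}$, where
\begin{equation}\label{eq:test}
E_n=\int_{-1/\epsilon_n}^{1/\epsilon_n}M_t\,\varphi\big(T(R_t)+t\big)\,\one\{T(R_t)+t>z_\alpha\}\,dt.
\end{equation}

\section{Main Theoretical Results}\label{sec:main}

\begin{assumption}[Working model]\label{asmp:f}
The density $f$ does not depend on $n$ and satisfies:
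\begin{enumerate}
\item[(a)] $f(\cdot\mid z)$ is the $\nu$-density of $F(z,U)+\sigma\varepsilon$, where $U$ is a finite-dimensional random vector, $\varepsilon\sim\cN(0,1)$ is independent of $U$, and each $F(\cdot,u)$ is almost everywhere continuous. Either $\sigma>0$ and $\nu$ is Lebesgue measure on $\mathcal Y=\R$, or $\sigma=0$ and $\nu$ is counting measure on a set $\mathcal Y\subset\{0,1,2,\dots\}$.
\item[(b)] For each $y\in\mathcal Y$, the map $z\mapsto f(y\mid z)$ is positive and locally absolutely continuous.
\item[(c)] $\E[y^4+S^2\mid Z=z]\le Ce^{C|z|}$ for a constant $C$, and $\E[yZ]\ne0$.
\end{enumerate}
\end{assumption}

This covers logistic, probit and Poisson regression, and the four simulation models (i)--(iv) of \citet{sawaya}. The condition $\E[yZ]\neq0$ holds for every nonconstant monotone link. Part (a) implies that $f$ is bounded.

Let $f_q(y\mid w)$ be the density of $y$ given $W=w$ in \eqref{eq:scalar}, and put
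\begin{equation}\label{eq:RS}
\mathcal V(\kappa)=\max_{0\le q<1}\Big[\E\log f_q(y\mid W)+\frac\kappa2\{q+\log(1-q)\}\Big].
\end{equation}

\begin{assumption}[Regular aspect ratio]\label{asmp:kappa}
The regime \eqref{eq:regime} holds and $\kappa$ is regular, meaning that $\mathcal V$ is differentiable at $\kappa$.
\end{assumption}

Since $\mathcal V$ is convex, all but countably many $\kappa$ are regular. At any maximizer, $\{q+\log(1-q)\}/2$ is a subgradient of $\mathcal V$, and this expression is strictly decreasing in $q$. So the maximizer $q_\kappa$ is unique at regular $\kappa$, and it is continuous on the set of regular values.

For a unit vector $\bb\in\R^{p-1}$ and $h\ge0$, let $P_{h,\bb}$ be the coherent law
\[
y_i\mid\bX_i\sim f(\cdot\mid\bbeta^\top\bX_i),\qquad\bbeta=\big(\sqrt{1-h^2/n}\;\bb,\ h/\sqrt n\big).
\]
We write $\E_{h,\bb}$ for expectation over $n$ observations from this law.

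\subsection{Efficiency Bound}
The bound needs validity only on a small null set. Let $\cP_n^{\rm loc}$ be the set of laws with $\bX_1\sim\cN_p(\bm0,\bI_p)$ for which there is a unit vector $\bb$ such that
\begin{itemize}
\item $\E[y_1\mid\bX_1]=g(\bb^\top\bx_1)$, where $g$ is the link of the working model;
\item the ratio of the conditional density of $y_1$ to $f(y_1\mid\bb^\top\bx_1)$ is within $n^{-1/4}$ of one.
\end{itemize}
If $B>\E[y^4]$, then $\cP_n^{\rm loc}\subset\cP_n(B)$ for large $n$.

\begin{theorem}\label{thm:lower}
Suppose that Assumptions \ref{asmp:f} and \ref{asmp:kappa} hold. Let $\psi_n$ be any tests, possibly depending on $f$, with $\limsup_n\sup_{P\in\cP_n^{\rm loc}}\E_P\psi_n\le\alpha$. Then for every $h>0$,
\[
\limsup_{n\to\infty}\ \inf_{\|\bb\|=1}\E_{h,\bb}\psi_n\le\Phi\Big(h\sqrt{\cJ(q_\kappa)}-z_\alpha\Big).
\]
The same bound holds for the power averaged over a uniformly distributed $\bb$.
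\end{theorem}

Applying the theorem to the test $\one\{\sqrt n\hat\beta_p>\sqrt v\,z_\alpha\}$ gives a variance bound.

\begin{corollary}
Suppose that Assumptions \ref{asmp:f} and \ref{asmp:kappa} hold, and fix $h,v>0$. Suppose an estimator satisfies $\sqrt n(\hat\beta_p-\beta_p)\to\cN(0,v)$ in distribution along every sequence of laws from $\cP_n^{\rm loc}$ and along every sequence $P_{h,\bb_n}$. Then $v\ge1/\cJ(q_\kappa)$.
\end{corollary}

In the $\sqrt p$ scaling of \citet{sawaya}, the effective asymptotic variance of such an estimator is at least $\kappa/\cJ(q_\kappa)$.

\subsection{Validity and Optimality of the Test}

\begin{theorem}\label{thm:level}
For all $n,p,B$, every pilot, and every $r$ of the form \eqref{eq:r},
\[
\sup_{P\in\cP_n(B)}\E_P\hat\psi_n\le\alpha.
\]
\end{theorem}

This requires neither of the assumptions above, and no stability or accuracy of the pilot.

\begin{theorem}\label{thm:upper}
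Suppose that Assumptions \ref{asmp:f} and \ref{asmp:kappa} hold. For every $B>0$ and $\theta<\sqrt{\cJ(q_\kappa)}$, one can choose $K$, the training sets, the pilot and $r$, depending on $f$, so that for every $h>0$,
\[
\liminf_{n\to\infty}\ \inf_{\|\bb\|=1}\E_{h,\bb}\hat\psi_n\ge\Phi(h\theta-z_\alpha).
\]
\end{theorem}

Thus Theorem \ref{thm:lower} is sharp. Moreover, finite-sample validity on all of $\cP_n(B)$ costs no more than asymptotic validity on $\cP_n^{\rm loc}$.

\begin{remark}[The coherent benchmark]\label{rem:coherent}
Suppose that Assumptions \ref{asmp:f} and \ref{asmp:kappa} hold, but that the level is required only under coherent null laws. Then the best limiting power is $\Phi(h\sqrt{\cI(q_\kappa)}-z_\alpha)$, as shown at the end of Appendix \ref{app:lower}. The cost of dropping coherency is therefore $\cI(q_\kappa)/\cJ(q_\kappa)$. By Lemma \ref{lem:proj}, it equals one exactly when $\E[S\mid y,W]$ is affine in $y$. This is the case for binary responses and for the Gaussian linear model.
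\end{remark}

\section{Application to Poisson Regression}\label{sec:poisson}

\subsection{Efficiency Comparison}
Let $f(\cdot\mid z)$ be Poisson with mean $e^{\gamma z}$, where $\gamma>0$. In fixed dimension, $\cI(1)=\cJ(1)=\gamma^2e^{\gamma^2/2}$. Coherency is then of no use, and the information grows with the signal. Both statements fail in high dimensions.

\begin{proposition}\label{prop:cost}
For this model, $\cJ(q_\kappa)<\cI(q_\kappa)$ at every regular $\kappa$. If also $\kappa>1$, then
\[
\cJ(q_\kappa)\le\frac{\gamma^2}{e^{\gamma^2(1-1/\kappa)}-1}\qquad\text{and}\qquad\cI(q_\kappa)\ge\frac2\pi e^{-2/\gamma^2}.
\]
\end{proposition}

So for $\kappa>1$ the information available under \eqref{eq:model} tends to zero as $\gamma\to\infty$, while under coherency it stays bounded away from zero. For $\gamma=4$ and regular $\kappa\ge2$, the ratio exceeds $100$.

\subsection{Failure of the Wald Test}
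Take $\gamma=1$, and give the procedure in Theorem 2 of \citet{sawaya} the true link and the whole sample. For fixed $\lambda>0$, with the penalty scaled to match their variance estimator, it computes
\[
\hat\bbeta=\mathop{\rm arg\,min}_{\bv\in\R^p}\sum_{i=1}^n\big(e^{\bX_i^\top\bv}-y_i\bX_i^\top\bv\big)+\frac{n\lambda}2\|\bv\|^2,\qquad
\hat\sigma^2=\frac{p\,\|\by-e^{\bX\hat\bbeta}\|^2}{n^2(\hat v_\lambda+\lambda)^2}.
\]
Here $\hat v_\lambda$ is their trace adjustment, about which we use only that $\hat v_\lambda\ge0$. The statistic $\sqrt p\hat\beta_p/\hat\sigma$ is compared with $\cN(0,1)$.

\begin{proposition}\label{prop:fail}
Let $f(\cdot\mid z)$ be Poisson with mean $e^z$, let $\lambda>0$, and let \eqref{eq:regime} hold with $\kappa>1$. There are laws $P_n\in\cP_n^{\rm loc}$ under which $\sqrt p\hat\beta_p/\hat\sigma\to+\infty$ in probability.
\end{proposition}

Under these laws $\beta_p=0$, the mean is exactly log-linear, and the ratio of the conditional variance to the conditional mean tends uniformly to one. The proof shows that $\sqrt p\hat\beta_p$ itself diverges, so the failure is one of bias.

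\section{Proof Outline}\label{sec:outline}

\subsection{Efficiency Bound (Theorem \ref{thm:lower})}
Draw $\bb$ uniformly from the sphere and put $z_i=\bb^\top\bx_i$. Given $\bb$, the score for $h$ is $n^{-1/2}\sum_i\xi_iS(y_i,z_i)$. We compare it with null perturbations of the noise that have score $n^{-1/2}\sum_i\xi_ia(y_i,z_i)$, where $a$ belongs to
\[
\cA=\{a\text{ bounded}:\ \E[a(y,Z)\mid Z]=\E[y\,a(y,Z)\mid Z]=0\}.
\]
Integrating out $\bb$ leaves a Gaussian shift problem in $\bxi=(\xi_1,\dots,\xi_n)$. The cavity method \citep{talagrand} shows that the limiting distance between the hypotheses is $\|\E[hS-a\mid y,W]\|_2$, with $q=q_\kappa$.

It remains to minimize over $a$. If $r(y,W)$ is orthogonal to $\cA$, then $\E[r\mid y,Z]$ is affine in $y$. Gaussian smoothing is injective, so $r$ is itself affine in $y$. The best such $r$ has information $\cJ(q_\kappa)$.

This also explains Proposition \ref{prop:fail}. The residual $y_i-g(\bX_i^\top\hat\bbeta)$ looks affine in $y_i$. However, $y_i$ has an effect of order one on its own fitted value, and that effect is nonlinear.

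\subsection{Validity and Optimality (Theorems \ref{thm:level} and \ref{thm:upper})}
The factor $1+t\Delta_i$ tilts the law of observation $i$. Step (b) is rejection sampling that undoes the tilt. After each fold, the weighted law of the retained data is therefore dominated by an i.i.d.\ law again, and those data can be reused for training. It follows that the weighted law of $T(R_t)$ is dominated by one law that does not depend on $t$. Integrating over $t$ gives $\E E_n\le\alpha$.

At the working model, $M_t\approx e^{tT-t^2/2}$ and $T(R_t)\approx T-t$. The integrand in \eqref{eq:test} is then close to $\varphi(t-T)\one\{T>z_\alpha\}$, whose integral is the ordinary cross-fitted test.

\section{Other Choices of Pilot Estimator}\label{sec:pilot}

Theorem \ref{thm:upper} uses the posterior mean as its pilot, but the analysis needs only two properties. Let $\Pr_h$, with expectation $\E_h$, be the law obtained by drawing $\bb$ uniformly and then sampling from $P_{h,\bb}$. Suppose that for some $q\in[0,1]$ and each $k$, the following hold under $\Pr_0$.
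\begin{enumerate}
\item[(P1)] $\|\hat\bu(J_k)\|\pconv1$ and $\bb^\top\hat\bu(J_k)\pconv\sqrt q$.
\item[(P2)] For any deterministic sequence of sets $J'\subset J_k$, deleting each element of $J'$ independently with probability $\epsilon_n$ changes $\hat\bu(J_k)$ by $\op(1)$ in norm.
\end{enumerate}

\begin{proposition}\label{prop:pilot}
Suppose that \eqref{eq:regime}, Assumption \ref{asmp:f}, (P1) and (P2) hold, and that $\|r(y,W)\|_2=1$ in the model \eqref{eq:scalar} with this $q$. Then for every $h>0$,
\[
\liminf_{n\to\infty}\E_h\hat\psi_n\ge\Phi\big(h\,\E[r(y,W)S(y,Z)]-z_\alpha\big).
\]
\end{proposition}

The supremum of $\E[rS]$ over such $r$ is $\sqrt{\cJ(q)}$, by Lemma \ref{lem:proj}. So a cheaper pilot leaves the level intact and only replaces $q_\kappa$ with its own squared correlation.

\section{Conclusion and Discussion}\label{sec:discussion}
Marginal inference under \eqref{eq:regime} is possible with the mean restriction alone, but it calls for a different test and can cost a great deal of information. Under Assumptions \ref{asmp:f} and \ref{asmp:kappa}, the information that remains is exactly $\cJ(q_\kappa)$.

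Three problems are left open: (a) attaining the bound with a test that learns $f$ from the data, since ours is valid everywhere but optimal only at its working model; (b) the sharp bound for unknown covariance; and (c) attaining the bound in polynomial time, which we do not claim for the posterior mean.

\appendix

\section{Likelihood Ratios and the Bayes-Optimal Overlap}

Assumption \ref{asmp:f} is in force in this appendix. Put $z_i=\bb^\top\bx_i$, $\cD_J=(\bx_i,y_i)_{i\in J}$ and $\cD=\cD_{[n]}$. Under $\Pr_0$, the vector $\bxi\sim\cN_n(\bm0,\bI_n)$ is independent of $(\bb,\cD)$. For a function $\phi(y,z)$ and a vector $\bv\in\R^n$, write
\[
\bphi=n^{-1/2}(\phi(y_i,z_i))_{i\le n},\qquad\hat\bphi=\E_0[\bphi\mid\cD],\qquad L(\bv)=\exp(\bxi^\top\bv-\|\bv\|^2/2).
\]
The vectors $\bS,\hat\bS,\ba,\hat\ba$ are defined in the same way. For $a\in\cA$ and large $n$, let $Q_{a,\bb}$ be the law with conditional density
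\[
f(y_i\mid z_i)\{1+n^{-1/2}\bar\xi_i\,a(y_i,z_i)\}.
\]
This is a probability density with mean $g(z_i)$, so $Q_{a,\bb}\in\cP_n^{\rm loc}$ for large $n$.

\begin{lemma}\label{lem:lan}
(i) $\E[S\mid Z]=0$ and $\E[yS\mid Z]=g'(Z)$.

(ii) The $n$-sample likelihood ratios of $P_{h,\bb}$ and $Q_{a,\bb}$ with respect to $P_{0,\bb}$ differ from $L(h\bS)$ and $L(\ba)$, respectively, by terms that tend to zero in $L^1(\Pr_0)$.

(iii) If $\rho_n=1+O(n^{-1/2})$, the $n$-sample laws with conditional densities $f(y_i\mid z_i)$ and $f(y_i\mid\rho_nz_i)$ are mutually contiguous.
\end{lemma}

\begin{proof}
For (i), integrate $f(y\mid z')-f(y\mid z)=\int_z^{z'}S(y,s)f(y\mid s)\,ds$ against $1$ and against $y$. Assumption \ref{asmp:f}(c) justifies Fubini's theorem.

Put $\chi=S\sqrt f/2$. The map $t\mapsto f(y\mid z\cos t+\xi\sin t)^{1/2}$ is an indefinite integral of the rotations of $\xi\chi(y,z)$ in the $(z,\xi)$ plane. These rotations are continuous in $L^2(\nu\otimes\varphi\otimes\varphi)$. So this family is differentiable in quadratic mean at $t=0$, with score $\xi S$. Likewise $\rho\mapsto f(y\mid\rho z)^{1/2}$ is an indefinite integral of $z\chi(y,\rho z)$. The latter is $L^2$-continuous in $\rho$, because dilations are continuous on bounded ranges of $z$ and Assumption \ref{asmp:f}(c) controls the tails. Both families are therefore locally asymptotically normal \citep[Theorem 7.2]{vdv}, which gives (iii).

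It also shows that the log-likelihood ratio of $P_{h,\bb}$ is $\log L(h\bS)+\op(1)$. For $Q_{a,\bb}$, a Taylor expansion gives $\log L(\ba)+\op(1)$. All these ratios have mean one and converge in law to lognormal variables of mean one. Hence they are uniformly integrable, and (ii) follows.
\end{proof}

We use the following published result, specialized to a Gaussian prior.

\begin{lemma}[{\citealp[Theorem 2]{barbier}}]\label{lem:barbier}
Let $\bm\theta\sim\cN_d(\bm0,\bI_d/d)$. Observe $m$ independent pairs with $\bx_i\sim\cN_d(\bm0,\bI_d)$ and $y_i\sim f(\cdot\mid\bm\theta^\top\bx_i)$. Suppose that $f$ has the form in Assumption \ref{asmp:f}(a) and is not almost everywhere constant in $z$, and that $\E|y_1|^{2+\delta}=O(1)$ for some $\delta>0$. Suppose that $d/m\to\kappa$ and that \eqref{eq:RS} has a unique maximizer $q_\kappa$. Then a posterior draw $\bm\theta'$ satisfies $|\bm\theta^\top\bm\theta'|\pconv q_\kappa$.
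\end{lemma}

Their variational formula has a second variable $s\ge0$. For the Gaussian prior it enters through $\{s-\log(1+s)-sq\}/2$, whose infimum is $\{q+\log(1-q)\}/2$. This gives \eqref{eq:RS}. We need the result for the uniform prior and without the absolute value.

\begin{lemma}\label{lem:overlap}
Let $p/m\to\kappa$ with $\kappa$ regular. Under $\Pr_0$, let $\bb'$ be a posterior draw given $\cD_{[m]}$. Then $\bb^\top\bb'\pconv q_\kappa$, and $q_\kappa>0$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Change of prior}. Let $d=p-1$, and let $\mathbb G$ be the law of $(\bm\theta/\|\bm\theta\|,\cD_{[m]})$ in Lemma \ref{lem:barbier}. The hypotheses of that lemma follow from Assumption \ref{asmp:f}. The event $|\|\bm\theta\|-1|\le d^{-1/2}$ has probability bounded away from zero. So events with $\mathbb G$-probability tending to zero also have probability tending to zero given $\|\bm\theta\|=\rho_d$, for some $\rho_d=1+O(d^{-1/2})$. By Lemma \ref{lem:lan}(iii), the law of $(\bb,\cD_{[m]})$ under $\Pr_0$ is contiguous to $\mathbb G$. Its density $\ell$ with respect to $\mathbb G$ is thus tight under $\Pr_0$.

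Now append a posterior draw of the direction in each model. The density ratio becomes $\ell(\bb,\cD_{[m]})\ell(\bb',\cD_{[m]})/\bar\ell(\cD_{[m]})$, where $\bar\ell$ is the marginal density ratio of the data. Under the uniform prior, the two factors in the numerator have the same law, and $1/\bar\ell$ has mean at most one. The ratio is tight, so contiguity persists and $|\bb^\top\bb'|\pconv q_\kappa$.

\textbf{Step 2: Sign}. Put $\bm s=m^{-1}\sum_{i\le m}y_i\bx_i$ and $\mu=\E[yZ]\neq0$. Then $\bm s^\top\bb\pconv\mu$ and $\|\bm s\|^2\pconv\mu^2+\kappa\E[y^2]$. Take $2l$ conditionally independent posterior draws, and let $\bar\bb$ be their average. Each draw has the same joint law with the data as $\bb$. Hence $\bm s^\top\bar\bb\pconv\mu$, and
\begin{equation}\label{eq:avg}
\|\bar\bb\|^2\ge c_0-\op(1),\qquad c_0=\mu^2/(\mu^2+\kappa\E[y^2])>0.
\end{equation}
Also $\|\bar\bb\|^2\le q_\kappa+1/(2l)+\op(1)$ for every $l$, so $q_\kappa\ge c_0$.

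Suppose that $\Pr_0(\bb^\top\bb'<0)\ge\delta>0$ along a subsequence. By repeated use of Jensen's inequality, with probability at least $\delta^{l^2}$ all inner products between the first $l$ draws and the last $l$ draws are negative. On that event they equal $-q_\kappa+\op(1)$, so $\|\bar\bb\|^2\le1/(2l)+\op(1)$. For $l>1/c_0$ this contradicts \eqref{eq:avg}.
\end{proof}

\section{Proofs of the Results}

Write $\Pi\phi=\E[\phi(y,Z)\mid y,W]$ in the model \eqref{eq:scalar}.

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{lemma}\label{lem:cavity}
Suppose that Assumptions \ref{asmp:f} and \ref{asmp:kappa} hold, and take $q=q_\kappa$. For every $\phi$ with $\|\phi\|_2<\infty$, under $\Pr_0$,
\[
\|\hat\bphi\|\pconv\|\Pi\phi\|_2\qquad\text{and}\qquad\E_0\big|\E_0[L(\bphi)\mid\cD,\bxi]-L(\hat\bphi)\big|\to0.
\]
\end{lemma}

\begin{proof}
Conditional expectation contracts $L^2$ distances, and $\E|L(\bv)-L(\bv')|\le\|\bv-\bv'\|$ for fixed $\bv,\bv'$. By approximation, we may assume that $\phi$ is bounded and continuous.

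Fix $k\in\{1,2\}$. Let $\pi_n$ be the conditional law of $(z_1,\dots,z_k)$ given $\bx_1,\dots,\bx_k$ and $\cD_{[n]\setminus[k]}$. Independent draws from $\pi_n$ have the form $(\bx_i^\top\bb^{(j)})_{i\le k}$, where the $\bb^{(j)}$ are posterior draws given $\cD_{[n]\setminus[k]}$. These draws are independent of $\bx_1,\dots,\bx_k$, and their pairwise inner products tend to $q$ by Lemma \ref{lem:overlap}. So any fixed number of draws from $\pi_n$ converges jointly in law to conditionally independent draws from
\[
\pi_\infty=\cN_k\big(\sqrt q\,(W_1,\dots,W_k),(1-q)\bI_k\big),
\]
where the $W_i$ are independent standard normal variables. The random measures $\pi_n$ are tight, since their mean is $\cN_k(\bm0,\bI_k)$. As the joint laws of the draws determine the law of a random measure, $\pi_n\to\pi_\infty$ in distribution for the weak topology.

For a probability measure $\pi$ on $\R^k$, define
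\[
\Psi(\pi)=\int\frac{\big\{\int\prod_{i\le k}\phi(y_i,z_i)f(y_i\mid z_i)\,\pi(d\bm z)\big\}^2}{\int\prod_{i\le k}f(y_i\mid z_i)\,\pi(d\bm z)}\,\nu^k(d\by).
\]
Both inner integrals are weakly continuous in $\pi$, because $f$ is bounded and continuous in $z$. The denominator is a positive probability density in $\by$, and the integrand is at most $\|\phi\|_\infty^{2k}$ times the denominator. By Scheff\'e's lemma, $\Psi$ is bounded and weakly continuous. Bayes' formula now gives
\begin{equation}\label{eq:moments}
\E_0\Big[\E_0\Big[\prod_{i\le k}\phi(y_i,z_i)\Bigm|\cD\Big]^2\Big]=\E_0\Psi(\pi_n)\to\E\Psi(\pi_\infty)=\|\Pi\phi\|_2^{2k}.
\end{equation}

Let $\bphi'$ be $\bphi$ with $\bb$ replaced by a posterior draw given $\cD$. By exchangeability of the observations, the $k$th moment of $\bphi^\top\bphi'$ equals the left side of \eqref{eq:moments} up to $O(1/n)$. Hence $\bphi^\top\bphi'\to\|\Pi\phi\|_2^2$ in $L^2$. The same holds for its conditional expectations $\bphi^\top\hat\bphi$ and $\|\hat\bphi\|^2$. Finally, integrating over $\bxi$,
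\[
\E_0\big(\E_0[L(\bphi)\mid\cD,\bxi]-L(\hat\bphi)\big)^2=\E_0\big[e^{\bphi^\top\bphi'}-2e^{\bphi^\top\hat\bphi}+e^{\|\hat\bphi\|^2}\big].
\]
The exponents are bounded and have a common limit, so this tends to zero.
\end{proof}

\begin{lemma}\label{lem:proj}
Suppose that Assumption \ref{asmp:f} holds and $0<q<1$. Then:
\begin{enumerate}
\item[(i)] $0<\cJ(q)\le\cI(q)<\infty$, and $\cJ(q)=\cI(q)$ if and only if $\Pi S$ is affine in $y$ given $W$.
\item[(ii)] The supremum of $\E[rS]/\|r\|_2$ over nonzero $r$ of the form \eqref{eq:r} is $\sqrt{\cJ(q)}$.
\item[(iii)] $\inf_{a\in\cA}\|\Pi(S-a)\|_2\le\sqrt{\cJ(q)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:lan}(i), the linear regression of $S$ on $(1,y)$ given $W$ is
\[
r_*=\frac{\E[g'(Z)\mid W]}{\Var(y\mid W)}\,\big(y-\E[y\mid W]\big).
\]
Thus $r_*$ is the orthogonal projection of $S$, and of $\Pi S$, onto the space $\mathcal L$ of square-integrable functions $A_1(W)y+A_0(W)$. Also $\|r_*\|_2^2=\cJ(q)$, which is positive because $\E g'(Z)=\E[yZ]\ne0$. This proves (i).

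Functions of the form \eqref{eq:r} are dense in $\mathcal L$. Indeed, first restrict to the set of $W$ where $|A_0|+|A_1|$ is at most a large constant. Then approximate both coefficients in $L^2$ of the finite measure $\E[1+y^2\mid W=w]\varphi(w)dw$. This proves (ii).

For (iii), let $r$ be the component of $\Pi S$ orthogonal to the linear space $\Pi\cA$. The infimum equals $\|r\|_2$. Moreover $\|r\|_2^2=\E[rS]$, and $\E[ra]=0$ for all $a\in\cA$. It suffices to show that $r\in\mathcal L$, for then $\|r\|_2^2=\E[rr_*]\le\|r\|_2\sqrt{\cJ(q)}$.

\textbf{Step 1: The smoothed function is affine}. Since $y$ and $W$ are independent given $Z$,
\[
\bar r(y,z):=\E[r\mid y,Z=z]=\int r\big(y,\sqrt q\,z+\sqrt{1-q}\,s\big)\varphi(s)\,ds,
\]
and $\bar r$ is orthogonal to $\cA$. Choose bounded sets $Y_1,Y_2$ of positive $\nu$-measure with $\sup Y_1<\inf Y_2$. For a set $Y$, put $\bm e_Y(z)=\E[(1,y)\one_Y(y)\mid Z=z]\in\R^2$. The vectors $\bm e_{Y_1}(z)$ and $\bm e_{Y_2}(z)$ are linearly independent. So there is an affine function $\ell_z(y)$ such that $\E[(\bar r-\ell_Z)\one_{Y_j}\mid Z]=0$ for $j=1,2$.

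Let $Y$ be an interval with rational endpoints, and write $\bm e_Y=c_1(z)\bm e_{Y_1}+c_2(z)\bm e_{Y_2}$. Put $a_Y=\one_Y-c_1(z)\one_{Y_1}-c_2(z)\one_{Y_2}$. Then $a_Y\one_H(z)\in\cA$ for every Borel set $H$ on which $c_1,c_2$ are bounded. Hence $\E[\bar ra_Y\mid Z]=0$. Also $\E[\ell_Za_Y\mid Z]=0$ by construction. Together these give $\E[(\bar r-\ell_Z)\one_Y\mid Z]=0$. Since $Y$ was arbitrary and $f>0$, we get $\bar r(y,z)=\ell_z(y)$ for $\nu\otimes dz$-almost every $(y,z)$.

\textbf{Step 2: Removing the smoothing}. Define
\[
\delta(w)=(y_2-y_3)r(y_1,w)+(y_3-y_1)r(y_2,w)+(y_1-y_2)r(y_3,w).
\]
The same combination of the values of an affine function is zero. By Step 1, for $\nu^3$-almost every $(y_1,y_2,y_3)$, the function $\delta$ is integrable with integral zero under $\cN(\sqrt q\,z,1-q)$ for almost every $z$. Uniqueness of two-sided Laplace transforms gives $\delta=0$ almost everywhere. By Fubini's theorem we may fix $y_2\ne y_3$ for which this holds for almost every $y_1$. Solving for $r(y_1,w)$ shows that $r\in\mathcal L$.
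\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $a\in\cA$. Define
\[
\alpha_n(\cD)=\E_0[\psi_nL(h\hat\ba)\mid\cD],\qquad\omega_n(\cD)=\E_0[\psi_nL(h\hat\bS)\mid\cD].
\]
By Lemmas \ref{lem:lan}(ii) and \ref{lem:cavity}, the rejection probability under $Q_{ha,\bb}$, averaged over $\bb$, is $\E_0\alpha_n+o(1)$. Hence $\limsup\E_0\alpha_n\le\alpha$. In the same way, $\E_h\psi_n=\E_0\omega_n+o(1)$.

Given $\cD$, the numbers $\alpha_n$ and $\omega_n$ are the size and power of a test of $\cN_n(h\hat\ba,\bI_n)$ against $\cN_n(h\hat\bS,\bI_n)$. The Neyman--Pearson lemma gives
\[
\omega_n\le\Phi\big(\Phi^{-1}(\alpha_n)+h\|\hat\bS-\hat\ba\|\big).
\]
By Lemma \ref{lem:cavity}, $\|\hat\bS-\hat\ba\|\pconv\|\Pi(S-a)\|_2$. For $c\ge0$, the map $x\mapsto\Phi(\Phi^{-1}(x)+c)$ is increasing and concave. Jensen's inequality therefore yields
\[
\limsup_{n\to\infty}\E_h\psi_n\le\Phi\big(h\|\Pi(S-a)\|_2-z_\alpha\big).
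\]
Since $0<q_\kappa<1$, Lemma \ref{lem:proj}(iii) completes the proof.
\end{proof}

For Remark \ref{rem:coherent}, take $a=0$ above. Only the coherent laws $P_{0,\bb}$ are then used, and the bound is $\Phi(h\sqrt{\cI(q_\kappa)}-z_\alpha)$. Conversely, consider the test $\one\{\bxi^\top\hat\bS>z_\alpha\|\hat\bS\|\}$, with $\hat\bS=\bm0$ where it is undefined. It has level $\alpha$ whenever $\bxi$ is independent of $\cD$, as under every coherent null law. By rotation invariance its power does not depend on $\bb$. By Lemmas \ref{lem:lan} and \ref{lem:cavity}, that power tends to the bound.

\subsection{Proof of Theorem \ref{thm:level}}
Fix $P\in\cP_n(B)$. For $R\subset[n]$, let $\mathcal O^R$ be the sample $(\bX_i,y_i)_{i\le n}$ with the entries outside $R$ replaced by a blank symbol. Then $T(R)$ is a function of $\mathcal O^R$.

\begin{lemma}\label{lem:thin}
For every $|t|\le1/\epsilon_n$ and measurable $H\ge0$, we have $\E_P[M_tH(\mathcal O^{R_t})]\le\E_P[H(\mathcal O^{R_0})]$.
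\end{lemma}

\begin{proof}
Fix $\bu$. The function $r$ is affine in $y$, the mean $\E_P[y_i\mid\bX_i]$ depends only on $\bx_i$, and $\bar\xi_i$ is centered and independent of $\bx_i$. So $\E_P[\bar\xi_ir(y_i,\bx_i^\top\bu)]=0$. Since $|y_i-\bar y_i|\le n^{-3/5}y_i^4$, we get $|\E_P\Delta_i(\bu)|\le\eta_n$.

Apply step (b) with this $\bu$ to one observation from $P$, and weight the outcome by its factor in \eqref{eq:M}. On retained values, the weighted law is
\[
(1+t\Delta_i)\cdot\frac{1-\epsilon_n}{1+t\Delta_i}\cdot P=(1-\epsilon_n)P.
\]
The weighted mass of the blank symbol is
\[
\frac{\epsilon_n+t\,\E_P\Delta_i(\bu)}{1+|t|\eta_n/\epsilon_n}\le\epsilon_n.
\]
Thus, for every $\bu$, the weighted law is dominated by the law of independent deletion with probability $\epsilon_n$.

Let $\mathcal O_{t,k}$ and $M_{t,k}$ be the sample and the accumulated weight after $k$ folds. We show by induction on $k$ that $\E_P[M_{t,k}H(\mathcal O_{t,k})]\le\E_P[H(\mathcal O_{0,k})]$ for all $H\ge0$. The case $k=0$ is trivial. The pair $(M_{t,k}/M_{t,k-1},\mathcal O_{t,k})$ is a function of $\mathcal O_{t,k-1}$ and the fresh variables $(V_i)_{i\in I_k}$. Let $\tilde H(\mathcal O_{t,k-1})$ be the average of $(M_{t,k}/M_{t,k-1})H(\mathcal O_{t,k})$ over those variables. The induction hypothesis gives
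\[
\E_P[M_{t,k}H(\mathcal O_{t,k})]=\E_P[M_{t,k-1}\tilde H(\mathcal O_{t,k-1})]\le\E_P[\tilde H(\mathcal O_{0,k-1})].
\]
In $\mathcal O_{0,k-1}$, the entries of fold $k$ are i.i.d.\ from $P$ and independent of the other entries, which determine the pilot. Condition on the other entries and apply the one-observation bound to each $i\in I_k$. This gives $\E_P[\tilde H(\mathcal O_{0,k-1})]\le\E_P[H(\mathcal O_{0,k})]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:level}]
By Tonelli's theorem and Lemma \ref{lem:thin},
\[
\E_P\hat\psi_n\le\E_PE_n\le\E_P\int_\R\varphi\big(T(R_0)+t\big)\one\{T(R_0)+t>z_\alpha\}\,dt=\alpha.\qedhere
\]
\end{proof}

\subsection{Proofs of Proposition \ref{prop:pilot} and Theorem \ref{thm:upper}}

\begin{proof}[Proof of Proposition \ref{prop:pilot}]
We work under $\Pr_0$ with $t$ fixed, and put $\cH=\sigma(\bb,\cD)$. For $i\in I_k$, let $\rho_i$, $\rho_i'$ and $\rho_i''$ be the values of $r(\bar y_i,\bx_i^\top\bu)$ at $\bu=\hat\bu(J_k)$, $\bu=\bu_k$ and $\bu=\hat\bu(R_t\cap J_k)$, respectively. All three are bounded by a constant times $1+|y_i|$. Write $\Delta_i'=n^{-1/2}\bar\xi_i\rho_i'$.

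\textbf{Step 1: The full-sample statistic}. Condition on $(\bb,\cD_{J_k})$ and apply the law of large numbers in fold $k$. By (P1) and dominated convergence,
\[
n^{-1}\sum_i\rho_i^2\pconv1,\qquad n^{-1}\sum_i\rho_iS(y_i,z_i)\pconv\E[rS].
\]
With probability tending to one, no $\xi_i$ is clipped. Since $\bxi$ is independent of $\cH$, the pair $(T,\bxi^\top\bS)$ is asymptotically centered Gaussian, with variances $1$ and $\E[S^2]$ and covariance $\E[rS]$. By Lemma \ref{lem:lan}(ii) and Le Cam's lemmas, $\Pr_h$ is contiguous to $\Pr_0$, and $T\to\cN(h\E[rS],1)$ in law under $\Pr_h$.

\textbf{Step 2: Deletion barely moves the pilots}. Given $\cH$ and the earlier deletions, observation $i$ is retained with probability
\[
(1-\epsilon_n)\,\E_{\xi_i}\big[(1+tn^{-1/2}\bar\xi_i\rho_i')^{-1}\big]=1-\epsilon_n+O(\rho_i'^2/n),
\]
because $\bar\xi_i$ is centered. The Kullback--Leibler divergence of ${\rm Bern}(s')$ from ${\rm Bern}(s)$ is at most $(s'-s)^2/\{s(1-s)\}$. By the chain rule and $\E[y^4]<\infty$, the divergence of the law of $(\bb,\cD,R_t)$ from that of $(\bb,\cD,R_0)$ is $O(1/(n\epsilon_n))$, which tends to zero.

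So (P2) applies, and the three pilots for fold $k$ differ by $\op(1)$. If two of them differ by $\bv$, the corresponding values of $r$ differ by at most a constant times $(1+|y_i|)\min\{1,|\bx_i^\top\bv|\}$. The Cauchy--Schwarz inequality and $\|\bX\|_{\rm op}=\Op(\sqrt n)$ give
\begin{equation}\label{eq:stable}
n^{-1}\sum_i(\rho_i'-\rho_i)^2\pconv0,\qquad n^{-1}\sum_i(\rho_i''-\rho_i')^2\pconv0.
\end{equation}

\textbf{Step 3: The weight}. In each fold, the $\xi_i$ are independent of the $(\rho_i,\rho_i')$ of that fold. By \eqref{eq:stable} and conditional Chebyshev inequalities, $\sum_i\Delta_i'=T+\op(1)$ and $\sum_i\Delta_i'^2\pconv1$. The number of deletions is $\Op(n\epsilon_n)$, so the logarithm of the first factor in \eqref{eq:M} is $\Op(n\eta_n)=\op(1)$. As $\max_i|\Delta_i'|\le\epsilon_n^2$,
\begin{equation}\label{eq:Mt}
\log M_t=tT-t^2/2+\op(1).
\end{equation}

\textbf{Step 4: The statistic after deletion}. Given the data and the deletions in earlier folds, the observations of a fold are deleted independently, with probabilities
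\[
\epsilon_n+\frac{(1-\epsilon_n)t\Delta_i'}{1+t\Delta_i'}=O(\epsilon_n).
\]
So the sum of the deleted $\Delta_i'$ in that fold has conditional mean $\epsilon_n\sum\Delta_i'+\{t+o(1)\}\sum\Delta_i'^2$ and conditional variance $O(\epsilon_n)\sum\Delta_i'^2$, where the sums run over the fold. Adding the $K$ folds gives
\[
\sum_{i\in R_t}\Delta_i'=T-t+\op(1).
\]

It remains to replace $\rho_i'$ by $\rho_i''$. The pilots do not use $\bxi$, so $\rho_i'$ and $\rho_i''$ are functions of $(\cH,R_t)$. The probability of any value of $R_t$ given $(\cH,\bxi)$ therefore factorizes over the $\xi_i$. Hence the $\xi_i$ are independent given $(\cH,R_t)$. For $i\in R_t$, the conditional density of $\xi_i$ is proportional to $\varphi(\xi_i)/(1+tn^{-1/2}\bar\xi_i\rho_i')$. Under this density $\bar\xi_i$ has mean $O(|\rho_i'|/\sqrt n)$ and bounded second moment. By \eqref{eq:stable}, both the conditional mean and the conditional variance of $n^{-1/2}\sum_{i\in R_t}\bar\xi_i(\rho_i''-\rho_i')$ are $\op(1)$. Thus
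\begin{equation}\label{eq:Tt}
T(R_t)+t=T+\op(1).
\end{equation}

\textbf{Step 5: Integration}. Let $e_n(t)\ge0$ be the integrand in \eqref{eq:test}. The limit law of $T$ is continuous, so \eqref{eq:Mt} and \eqref{eq:Tt} give $e_n(t)=\varphi(t-T)\one\{T>z_\alpha\}+\op(1)$ for each $t$. By bounded convergence, for every fixed $c$,
\[
\E_0\int_{-c}^c\big(\varphi(t-T)\one\{T>z_\alpha\}-e_n(t)\big)_+\,dt\to0.
\]
Since $T$ is tight, letting $c\to\infty$ gives $\hat\psi_n\ge\one\{T>z_\alpha\}-\op(1)$. By contiguity this also holds under $\Pr_h$, and Step 1 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{lem:proj}(ii), choose $r$ of the form \eqref{eq:r} with $\E[rS]>\theta\|r\|_2$ at $q=q_\kappa$. Both sides are continuous in $q$, by dominated convergence. So the inequality also holds at $q=q_{\kappa'}$ for some regular $\kappa'>\kappa$. Rescale $r$ to have norm one at this $q$. Choose $K$ with $1-1/K>\kappa/\kappa'$, and training sets with $|J_k|/n\to\kappa/\kappa'$. Take
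\[
\hat\bu(J)=\hat\bb_J/\sqrt{q_{\kappa'}},\qquad\hat\bb_J=\E_0[\bb\mid\cD_J],
\]
and set the pilot to zero if some response lies outside $\mathcal Y$.

Both $\|\hat\bb_{J_k}\|^2$ and $\bb^\top\hat\bb_{J_k}$ are conditional expectations of the overlap in Lemma \ref{lem:overlap}. They therefore tend to $q_{\kappa'}$, which is (P1). Let $\tilde J\subset J_k$ be the set left after the deletion in (P2). It is independent of the data, and $|\tilde J|/|J_k|\pconv1$. By the tower property and Lemma \ref{lem:overlap},
\[
\E_0\|\hat\bb_{J_k}-\hat\bb_{\tilde J}\|^2=\E_0\|\hat\bb_{J_k}\|^2-\E_0\|\hat\bb_{\tilde J}\|^2\to0.
\]
This is (P2), so Proposition \ref{prop:pilot} applies. The pilot is equivariant under rotations of the $\bx_i$. Hence $\E_{h,\bb}\hat\psi_n=\E_h\hat\psi_n$ for every $\bb$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cost}}
\begin{proof}
Assumption \ref{asmp:f} holds, with $F(z,\cdot)$ the Poisson quantile function. Take $q=q_\kappa\in(0,1)$. Since $S=\gamma(y-e^{\gamma Z})$,
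\[
\Pi S=\gamma\Big\{y-\frac{(y+1)f_q(y+1\mid W)}{f_q(y\mid W)}\Big\}.
\]
Suppose that $\cJ(q)=\cI(q)$. By Lemma \ref{lem:proj}(i), for some $w$ the probabilities $\pi_y=f_q(y\mid w)$ satisfy $(y+1)\pi_{y+1}=(c_1y+c_0)\pi_y$ for all $y\ge0$. Here $c_0>0$. If $c_1\ge1$, then $\pi_y\ge\pi_1/y$, which is not summable. So $c_1<1$, and $\sum_ys^y\pi_y<\infty$ for some $s>1$. But this sum equals $\E[\exp\{(s-1)e^{\gamma Z}\}\mid W=w]$, which is infinite because $q<1$. Hence $\cJ(q)<\cI(q)$.

Now let $\kappa>1$. By reflection symmetry, $\E_0[\bb\mid\cD]$ lies in the span of $\bx_1,\dots,\bx_n$. Its mean squared norm is thus at most that of the projection of $\bb$ onto this span, which is $n/(p-1)$. By Lemma \ref{lem:overlap}, $q\le1/\kappa$. With $\bar g=\E[e^{\gamma Z}\mid W]$, we have $\E[g'(Z)\mid W]=\gamma\bar g$ and $\Var(y\mid W)=\bar g+\bar g^2(e^{\gamma^2(1-q)}-1)$. The bound on $\cJ$ follows.

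Finally, put $r=\one\{y>0\}-1/2$, so that $\|r\|_2=1/2$. The function $\Pr(y>0\mid Z=z)=1-\exp(-e^{\gamma z})$ is the distribution function of $\gamma^{-1}\log U$, where $U$ is standard exponential. Differentiating it and integrating against $\varphi$ gives $\E[rS]=\E\varphi(\gamma^{-1}\log U)$. Since $\E(\log U)^2<2$, Jensen's inequality gives $\E[rS]\ge(2\pi)^{-1/2}e^{-1/\gamma^2}$. Now use $\cI(q)\ge(\E[rS])^2/\|r\|_2^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fail}}
\begin{proof}
Fix $\bb$ and work under $P_{0,\bb}$ until the last step. We write w.h.p.\ for ``with probability tending to one''. For an integer $N\ge2$, define
\[
a(y,z)=\frac{\one\{|z|\le1\}}{f(y\mid z)}\Big[\one\{y=1\}-\Big(1-\frac1N\Big)\one\{y=0\}-\frac1N\one\{y=N\}\Big].
\]
Then $a\in\cA$. Write $a_i=a(y_i,z_i)$.

\textbf{Step 1: Fitted values}. Put $\bzeta=\bX\hat\bbeta$ and $\bG=n\lambda(\bX\bX^\top)^{-1}$. Since $\kappa>1$, there is a constant $c$ such that the event $\Omega=\{c^{-1}\bI_n\preceq\bG\preceq c\bI_n\}$ holds w.h.p. The first-order condition gives
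\[
\bG\bzeta+e^{\bzeta}=\by,\qquad\|\hat\bbeta\|^2=\frac{\bzeta^\top\bG\bzeta}{n\lambda},\qquad\frac{\partial\bzeta}{\partial\by}=\big(\bG+{\rm diag}(e^{\bzeta})\big)^{-1}.
\]
On $\Omega$, the map $\by\mapsto\bzeta$ is $c$-Lipschitz, and it vanishes at $\by=(1,\dots,1)$. Hence $\|\bzeta\|/\sqrt n$, $\|\hat\bbeta\|$ and $\hat\sigma$ are bounded by a constant w.h.p.

Let $\zeta_i(s)$ be the value of $\zeta_i$ when $y_i$ is replaced by $s$. On $\Omega$,
\[
\frac1{c+e^{\zeta_i(s)}}\le\zeta_i'(s)\le\frac1{c^{-1}+e^{\zeta_i(s)}}.
\]
So $|\zeta_i(0)|\le|\zeta_i|+cy_i$, and $n^{-1}\sum_i|\zeta_i(0)|\le C_1$ w.h.p.\ for a constant $C_1$. Also $e^{\zeta_i(s)}\le e^{\zeta_i(0)}+s$ for $s\ge0$. Therefore
\begin{equation}\label{eq:concave}
\zeta_i(1)-\zeta_i(0)\ge\frac1{c+1+e^{\zeta_i(0)}},\qquad\zeta_i(N)-\zeta_i(0)\le2|\zeta_i(0)|+\log(N+1).
\end{equation}

\textbf{Step 2: The fitted values correlate with $a$}. Define
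\[
m_i=\E[a_i\zeta_i\mid\bX,\by_{-i}]=\one\{|z_i|\le1\}\Big[\zeta_i(1)-\zeta_i(0)-\frac{\zeta_i(N)-\zeta_i(0)}N\Big].
\]
W.h.p.\ at least $n/2$ indices satisfy both $|z_i|\le1$ and $|\zeta_i(0)|\le10C_1$. By \eqref{eq:concave}, w.h.p.
\[
\frac1n\sum_im_i\ge\frac1{2(c+1+e^{10C_1})}-\frac{2C_1+\log(N+1)}N.
\]
Fix $N$ so large that the right side is positive.

Put $D_i=(a_i\zeta_i-m_i)\one_\Omega$, so that $\sum_i\E D_i^2=O(n)$. For $i\ne k$, let $D_i^{(k)}$ be $D_i$ with $y_k$ replaced by a conditionally independent copy $y_k'$. Then $\E[D_i^{(k)}D_k]=0$. The Lipschitz property gives
\[
\sum_{i\ne k}\E(D_i-D_i^{(k)})^2\le\|a\|_\infty^2c^2\,\E(y_k-y_k')^2=O(1)\qquad\text{for each }k.
\]
By the Cauchy--Schwarz inequality, $\E(\sum_iD_i)^2=O(n^{3/2})$. Hence $n^{-1}\sum_ia_i\zeta_i$ exceeds a positive constant w.h.p.

\textbf{Step 3: Rotation}. We use the symmetry argument of \citet{zhao}. Let $\bm P$ be the projection orthogonal to $\bbeta=(\bb,0)$. Put $\bv=p^{-1/2}\bm P\bX^\top\ba$ and $\bw=\bm P\hat\bbeta$, where $\ba=n^{-1/2}(a_i)_{i\le n}$. Then $\sqrt p\,(v_p,w_p)=(\bxi^\top\ba,\sqrt p\hat\beta_p)$. We have $\|\bv\|^2\pconv\E[a^2]$ and
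\[
\bv^\top\bw=\frac1{\sqrt{np}}\Big(\sum_ia_i\zeta_i-\bbeta^\top\hat\bbeta\sum_ia_iz_i\Big).
\]
Since $\E[aZ]=0$, Steps 1 and 2 give constants $c_2,C_2>0$ such that $\bv^\top\bw\ge c_2$ and $\|\bw\|^2\le C_2$ w.h.p.

The joint law of $(\bv,\bw)$ is invariant under rotations that fix $\bbeta$. Take any subsequence along which their Gram matrix converges in law, say to $\Gamma$. Along it, $(\bxi^\top\ba,\sqrt p\hat\beta_p)$ converges in law to a vector that is $\cN_2(\bm0,\Gamma)$ given $\Gamma$. Here $\Gamma_{11}=\E[a^2]$, $\Gamma_{12}\ge c_2$ and $\Gamma_{22}\le C_2$.

\textbf{Step 4: Change of measure}. Fix $\tau>0$. By Lemma \ref{lem:lan}(ii) and Le Cam's third lemma, the corresponding limit of $\sqrt p\hat\beta_p$ under $Q_{\tau a,\bb}$ is $\cN(\tau\Gamma_{12},\Gamma_{22})$ given $\Gamma$. By contiguity, the bound on $\hat\sigma$ from Step 1 still holds w.h.p., with a constant free of $\tau$. Therefore
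\[
\lim_{\tau\to\infty}\ \liminf_{n\to\infty}\ Q_{\tau a,\bb}\big(\sqrt p\hat\beta_p/\hat\sigma>\sqrt\tau\big)=1.
\]
Take $P_n=Q_{\tau_na,\bb}$, with $\tau_n\to\infty$ slowly enough that this probability tends to one and $P_n\in\cP_n^{\rm loc}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barbier et~al.(2019)]{barbier}
Barbier, J., F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proc. Natl. Acad. Sci.} 116, 5451--5460. arXiv:1708.03395.

\bibitem[Bean et~al.(2013)]{bean}
Bean, D., P. J. Bickel, N. El Karoui, and B. Yu (2013). Optimal M-estimation in high-dimensional regression. \emph{Proc. Natl. Acad. Sci.} 110, 14563--14568.

\bibitem[Bellec(2022)]{bellec}
Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.

\bibitem[Cand\`es et~al.(2018)]{candes}
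Cand\`es, E., Y. Fan, L. Janson, and J. Lv (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B} 80, 551--577.

\bibitem[Cattaneo et~al.(2018)]{cattaneo}
Cattaneo, M. D., M. Jansson, and W. K. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{J. Amer. Statist. Assoc.} 113, 1350--1361.

\bibitem[Chamberlain(1987)]{chamberlain}
Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.

\bibitem[Chernozhukov et~al.(2018)]{chernozhukov}
Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.

\bibitem[Gourieroux et~al.(1984)]{gmt}
Gourieroux, C., A. Monfort, and A. Trognon (1984). Pseudo maximum likelihood methods: Theory. \emph{Econometrica} 52, 681--700.

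\bibitem[Katsevich and Ramdas(2022)]{katsevich}
Katsevich, E. and A. Ramdas (2022). On the power of conditional independence testing under model-X. \emph{Electron. J. Stat.} 16, 6348--6394.

\bibitem[Kline et~al.(2020)]{kline}
Kline, P., R. Saggio, and M. S{\o}lvsten (2020). Leave-out estimation of variance components. \emph{Econometrica} 88, 1859--1898.

\bibitem[Lu(2026)]{lu}
Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

\bibitem[Lundborg et~al.(2024)]{lundborg}
Lundborg, A. R., I. Kim, R. D. Shah, and R. J. Samworth (2024). The projected covariance measure for assumption-lean variable significance testing. \emph{Ann. Statist.} 52, 2851--2878.

\bibitem[Neal(2001)]{neal}
Neal, R. M. (2001). Annealed importance sampling. \emph{Stat. Comput.} 11, 125--139.

\bibitem[Sawaya et~al.(2024)]{sawaya}
Sawaya, K., Y. Uematsu, and M. Imaizumi (2024). High-dimensional single-index models: Link estimation and marginal inference. arXiv:2404.17812.

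\bibitem[Sur and Cand\`es(2019)]{sur}
Sur, P. and E. J. Cand\`es (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci.} 116, 14516--14525.

\bibitem[Taheri et~al.(2020)]{taheri}
Taheri, H., R. Pedarsani, and C. Thrampoulidis (2020). Sharp asymptotics and optimal performance for inference in binary models. arXiv:2002.07284.

\bibitem[Talagrand(2011)]{talagrand}
Talagrand, M. (2011). \emph{Mean Field Models for Spin Glasses, Volume I}. Springer.

\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wang and Janson(2022)]{wang}
Wang, W. and L. Janson (2022). A high-dimensional power analysis of the conditional randomization test and knockoffs. \emph{Biometrika} 109, 631--645.

\bibitem[Wasserman et~al.(2020)]{wasserman}
Wasserman, L., A. Ramdas, and S. Balakrishnan (2020). Universal inference. \emph{Proc. Natl. Acad. Sci.} 117, 16880--16890.

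\bibitem[Waudby-Smith and Ramdas(2024)]{waudby}
Waudby-Smith, I. and A. Ramdas (2024). Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B} 86, 1--27.

\bibitem[Weidner and Zylkin(2021)]{weidner}
Weidner, M. and T. Zylkin (2021). Bias and consistency in three-way gravity models. \emph{J. Int. Econ.} 132, 103513.

\bibitem[Zhang and Janson(2020)]{zhang}
Zhang, L. and L. Janson (2020). Floodgate: inference for model-free variable importance. arXiv:2007.01283.

\bibitem[Zhao et~al.(2022)]{zhao}
Zhao, Q., P. Sur, and E. J. Cand\`es (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: Arbitrary covariance. \emph{Bernoulli} 28, 1835--1861.

\end{thebibliography}

\end{document}
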